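\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}

\title{Restricted Isometry for Asynchronous SCMA with Real-Valued Delays: The Optimal Pilot Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An asynchronous sparse code multiple access receiver has to find the users' delays before it can decode. Wheeler, Tripp and Natarajan showed that Gaussian pilots of length $P\gtrsim S^2\log(\eta P)$ give a restricted isometry for $\eta$ users and $S$ paths, provided that every delay is a whole number of symbols. The nearly linear bounds known for random convolutions also assume a grid. In this work, we remove the grid and find the order of the required pilot length for band-limited signaling. If there are $S$ paths in total and at most $L$ per user, then $P\ge C\delta^{-2}SL\log(2\eta/\delta)$ Gaussian symbols give distortion at most $\delta$ simultaneously for all real delays, with no minimum separation and no maximum delay. The failure probability is at most $\exp(-c\delta^2P/L^2)$. For $\eta,L\ge2$ and $\delta\le1/2$, both the length and the exponent are optimal up to absolute constants. At fixed distortion, no other choice of pilots has a smaller order of length. In particular, $O(\eta\log\eta)$ symbols stably determine one real delay per user.
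\end{abstract}

\begin{IEEEkeywords}
SCMA, delay estimation, restricted isometry property, off-grid compressed sensing, exponential sums
\end{IEEEkeywords}

\section{Introduction}

Networks beyond 5G are expected to serve many more devices than they have orthogonal resources. Sparse code multiple access (SCMA) \cite{nb} meets this demand by letting several users share each resource element (RE). Inexpensive devices are hard to synchronize, so the receiver may have to learn their delays from a superposition of short pilot sequences.

Wheeler, Tripp and Natarajan \cite{wtn} treated this task as a compressed sensing problem. Their main theorem says that the matrix of shifted Gaussian pilots has the restricted isometry property (RIP) of order $S$ when the pilot length satisfies $P\gtrsim_\delta S^2\log(\eta P)$, where $\eta$ is the number of users on the RE. The failure probability is $\exp(-c_\delta P/(S-1)^2)$.

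Two features limit that result. It asks for more than $\eta^2$ symbols even when each user has one path. It also places the delays on the symbol grid, whereas physical delays are real numbers and may be arbitrarily close together. We address both points and prove that the resulting pilot length is optimal.

\subsection{Related Work}

The proof in \cite{wtn} follows the Gershgorin argument of Haupt \textit{et al.} \cite{haupt}. On the grid, better bounds are known for closely related matrices. Romberg and Neelamani \cite{rn} obtained length of order $S\log^5N$ for concatenated random convolutions with $N$ columns. Krahmer, Mendelson and Rauhut \cite{kmr} obtained $S\log^2S\log^2N$ rows for partial random circulant matrices, and Huang, Pang and Xu \cite{hpx} saved a logarithm for randomly chosen rows and bounded entries. For row-sampled Fourier matrices, the bounds of Bourgain \cite{bourgain} and of Haviv and Regev \cite{hr} were recently improved to order $S\log(2S)\log(2N/S)$ by Burstein, Iosevich and Krause \cite{bik}. All of these results concern a finite dictionary.

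Off the grid, atomic norm methods assume separated parameters \cite{tang}, and the results of \cite{mr} on continuous families of subspaces use unstructured measurements. Separation is not needed to interpolate a single exponential sum from point samples \cite{ckps,cai}. In that problem, however, one chooses where to sample, and there is no interference between users. We know of no earlier RIP bound for superimposed pilot convolutions with arbitrary real delays.

Our proofs borrow several ideas. The inequality $\|H\|_\infty\le CL\|H\|_2$ for $L$-term exponential sums on $[0,1]$ is due to K\'os, with refinements by Denisov and Erd\'elyi; see \cite{erdelyi}, which also uses polynomials as limits of such sums to show sharpness. Passing to a damped half-line is a device of \cite{erdelyi} and of Zhang \cite{zhang}. We diagonalize the pilots as in \cite{rn}. We then combine Maurey's empirical method with amplitude levels, following \cite{bourgain,hr}, and with the averaging identity behind Oliveira's transfer principle \cite{oliveira}.

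\subsection{Contributions}

For channels with at most $S$ paths in total and at most $L$ per user, we do the following.
\begin{itemize}
\item Prove the RIP uniformly over all real delays when $P\ge C\delta^{-2}SL\log(2\eta/\delta)$ (Theorem \ref{main}). The special case of integer delays and $L=S$ implies \cite[Theorem 1]{wtn}, up to the values of the constants.
\item Prove matching lower bounds on the pilot length and on the failure probability (Theorem \ref{converse}). The bound $P\ge cSL\log\eta$ holds for every choice of pilots, so the nearly linear bounds above cannot extend to arbitrary real delays in this model.
\item Show that the factor $L$ is caused only by closely spaced paths at the band edges (Corollary \ref{linear}). For integer or separated delays, $C\delta^{-2}S\log^2(2L)\log(2\eta P)$ symbols suffice.
\end{itemize}

Section \ref{model} sets up the model. Section \ref{approach} relates the RIP to delay estimation and proves the upper bounds. Section \ref{lower} proves the lower bounds, and Section \ref{conclusion} concludes.

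\section{System Model}\label{model}

We consider one RE shared by $\eta$ users and measure time in symbol periods. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and put $e_\tau(\theta)=e^{-2\pi i\tau\theta}$.

\subsection{Integer Delays}

User $j$ sends the symbols $s^{(j)}_0,\dots,s^{(j)}_{P-1}$, whose spectrum is $G_j=\sum_t s_t^{(j)}e_t$. We call the pilots \emph{Gaussian} if all symbols are independent $\mathcal{CN}(0,1/P)$ variables, as in \cite{wtn}. The matrix $\mathbf T$ of \cite{wtn} has one zero-padded, shifted pilot column for each user $j$ and each delay $d\in\{0,\dots,D\}$. Given a coefficient vector $\mathbf q$, put $H_j=\sum_d q_{jd}e_d$. Parseval's identity gives
\begin{equation}\label{parseval}
|\mathbf{Tq}|^2=\int_0^1\Big|\sum_jG_jH_j\Big|^2,\qquad |\mathbf q|^2=\int_0^1\sum_j|H_j|^2 .
\end{equation}

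\subsection{Real-Valued Delays}

Now let user $j$ have $L_j$ paths, so that its frequency response is
\[
H_j=\sum_{l=1}^{L_j}h_{jl}\,e_{\tau_{jl}},\qquad h_{jl}\in\C,\quad \tau_{jl}\in\R .
\]
With the ideal band-limited (sinc) pulse, the noiseless received spectrum is $\sum_jG_jH_j$ on $[-1/2,1/2]$. We translate the band to $[0,1]$, which only changes the signs of alternate pilot symbols and the phases of the gains. Other pulses are discussed at the end of Section \ref{approach}.

Call $\bH=(H_1,\dots,H_\eta)$ \emph{$(S,L)$-sparse} if $\sum_jL_j\le S$ and $\max_jL_j\le L$. Without loss of generality, $1\le L\le S\le\eta L$ throughout. Write $\|\bH\|^2=\int_0^1|\bH|^2$, and for an interval $J$ put
\[
\Delta_J(\bH)=\int_J\Big(\Big|\sum_jG_jH_j\Big|^2-|\bH|^2\Big).
\]
The pilots have the \emph{$(S,L,\delta)$-RIP} if
\begin{equation}\label{rip}
|\Delta_{[0,1]}(\bH)|\le\delta\|\bH\|^2\quad\text{for every $(S,L)$-sparse }\bH .
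\end{equation}
We compare with the channel energy because nearby paths can cancel, which rules out a comparison with $\sum|h_{jl}|^2$. The two quantities agree on the grid. By \eqref{parseval}, the $(S,S,\delta)$-RIP implies the usual $(S,\delta)$-RIP of $\mathbf T$ for every $D$.

\section{Proposed Approach}\label{approach}

\subsection{Delay Estimation off the Grid}\label{estimation}

Suppose that each user has one path and that we observe $y=\sum_jh_jG_je_{\tau_j}+z$, where $\|z\|\le\epsilon$. Let $(\hat h_j,\hat\tau_j)_j$ be any estimate whose residual has norm at most $\epsilon$. The difference between the true and estimated channels is $(2\eta,2)$-sparse. Under the $(2\eta,2,1/2)$-RIP, its squared norm is at most $8\epsilon^2$. Orthogonal projection gives
\[
\|he_\tau-\hat he_{\hat\tau}\|^2\ge|h|^2\big(1-\operatorname{sinc}^2(\tau-\hat\tau)\big),
\]
and therefore
\begin{equation}\label{recovery}
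\sum_j|h_j|^2\min\{1,|\tau_j-\hat\tau_j|^2\}\le C\epsilon^2 .
\end{equation}
Thus \eqref{rip} yields stable identification of the delays without knowledge of the gains.

\subsection{Theoretical Results}

Let $\|H\|_{A(J)}$ be the infimum of the total variations of complex measures $\mu$ such that $H=\int e_\tau\,d\mu(\tau)$ on $J$. This norm takes the place of the $\ell_1$ norm of the gains.

The proof runs as follows. Lemmas \ref{point} and \ref{wiener} show that an $L$-path response has a small $A(J)$ norm however its delays cluster, and that the bound improves away from the band edges. Lemmas \ref{finite} and \ref{band} control $\Delta_J$ by these norms. We then divide the band dyadically toward its edges. The improvement in Lemma \ref{wiener} absorbs the extra logarithms in Lemma \ref{band}.

\begin{lemma}\label{point}
Let $H(u)=\sum_{l=1}^Lh_le^{i\omega_lu}$ with distinct real $\omega_l$. For $0\le d\le1/2$,
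\[
|H(d)|^2\le CL^2(1+L^2d)^{-1/8}\int_0^1|H|^2 .
\]
\end{lemma}

\begin{proof}
Assume that $\int_0^1|H|^2=1$ and, by continuity, that $d>0$. In this proof $\hat f(x)=\int f(u)e^{-ixu}du$, and $\|\cdot\|$ is the norm of $L^2(\R)$, with measure $dx/2\pi$ on the transform side.

\emph{Step 1: damping.} Suppose that numbers $\gamma_l>0$ satisfy
\begin{equation}\label{rho}
\rho(x):=\sum_l\frac{2\gamma_l}{(x-\omega_l)^2+\gamma_l^2}\le\frac12\qquad(x\in\R).
\end{equation}
Let $\mathcal K$ be the span of the functions $e^{(i\omega_l-\gamma_l)u}\one_{u>0}$, and define
\[
B(x)=\prod_l\frac{x-\omega_l}{x-\omega_l-i\gamma_l},\qquad
\Theta(x)=\prod_l\frac{x-\omega_l+i\gamma_l}{x-\omega_l-i\gamma_l}.
\]
By partial fractions, $B=1+\hat\beta$ and $\Theta=1+\hat\vartheta$ with $\beta,\vartheta\in\mathcal K$. On $\R$ we have $|B|\le1$, $|\Theta|=1$ and $i\Theta'\overline\Theta=\rho$.

For $F\in\mathcal K$, the rational function $\hat F/\Theta$ has all its poles in the lower half-plane. It is thus the transform of a function $F_-$ supported on $u<0$, with $\|F_-\|=\|F\|$ and $F=F_-+\vartheta*F_-$. Cauchy--Schwarz and Plancherel's theorem give
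\begin{equation}\label{K}
|F(d)|\le\|\vartheta\|_{L^2(d,\infty)}\|F\|,\qquad
\int u|F|^2=\int\rho|\hat F|^2\frac{dx}{2\pi}+\int u|F_-|^2\le\tfrac12\|F\|^2 .
\end{equation}
The second estimate implies $\|F\|^2\le2\int_0^1|F|^2$.

Put $H_+=H\one_{u>0}$, $H_1=H\one_{(0,1)}$, $F=H_++\beta*H_+$ and $F_1=H_1+\beta*H_1$. Since $B(\omega_l)=0$ for all $l$, the undamped exponentials cancel and $F\in\mathcal K$. Also $F=F_1$ on $(-\infty,1)$ and $\|F_1\|\le1$, so $\|F\|\le\sqrt2$. The contraction
\[
\mathcal Bf(u)=f(u)+\int_0^\infty\overline{\beta(v)}f(u+v)\,dv
\]
has multiplier $\overline B$. We evaluate at $d$ the identity
\[
H_1=(H_1-\mathcal BF_1)+\mathcal BF+\mathcal B(F_1-F).
\]
The first term is the convolution of $H_1$ with a kernel whose transform is $1-|B|^2$. The restriction of the second term to $u>0$ lies in $\mathcal K$, so \eqref{K} applies to it. In the third term, only $v\ge1-d\ge d$ contributes. Hence
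\begin{equation}\label{three}
|H(d)|\le\big\|1-|B|^2\big\|+\sqrt2\,\|\vartheta\|_{L^2(d,\infty)}+3\|\beta\|_{L^2(d,\infty)} .
\end{equation}

If $X$ is any subproduct of $B$ or of $\Theta$, then $|1-X|^2\le2\operatorname{Re}(1-X)$. Closing the contour in the lower half-plane, where $X$ has no poles, gives
\begin{equation}\label{sub}
\|1-X\|^2\le2\sum\gamma_l,
\end{equation}
where the sum is over the factors of $X$.

\emph{Step 2: choice of the $\gamma_l$.} Let $d_0=\min\{d,1/L\}$ and $M=(L^2d_0)^{1/4}$. Since $(1+L^2d)^{1/8}\le C\max\{1,M\}$, it suffices to prove $|H(d)|^2\le CL^2/\max\{1,M\}$. If $M<60$, take all $\gamma_l=4L$ and use \eqref{three} and \eqref{sub}.

Otherwise, divide $\R$ into cells of length $L$. Call a cell heavy if it contains more than $L/M$ of the $\omega_l$. There are at most $M$ heavy cells. Take $\gamma_l=8L$ in heavy cells and $\gamma_l=\gamma:=48L/M$ elsewhere. Heavy cells contribute at most $1/4$ to $\rho(x)$. For the other cells, bound the three nearest to $x$ by the maximum of the kernel and the rest by its integral. They contribute at most $(L/M)(6/\gamma+2\pi/L)\le1/4$. So \eqref{rho} holds.

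For $X\in\{B,\Theta\}$, let $X_0$ be the product of the factors from heavy cells. By \eqref{sub}, $\|X-X_0\|^2\le96L^2/M$. Let $r(x)$ be the distance from $x$ to the heavy cells, and put $R=4L/\sqrt{d_0}=4L^2/M^2$. Then $|X_0'(x)|\le16L^2/r(x)^2$ and $2/d_0\le R/2$. For $r(x)\ge R$ and $0\le h\le2/d_0$, it follows that
\[
|X_0(x+h)-X_0(x)|\le\frac{8R^2}{r(x)^2},\qquad
1-|B_0(x)|^2\le\frac{64L^3}{r(x)^2}\le\frac{4R^2}{r(x)^2}.
\]
Both left sides are at most $2$ everywhere, so their squared norms are at most $CMR\le CL^2/M$. The same bounds therefore hold with $X,B$ in place of $X_0,B_0$. Finally, the average of $|e^{-ihv}-1|^2$ over $h\in[0,2/d_0]$ is at least $1$ when $v\ge d_0$. Thus
\[
\|f\|_{L^2(d_0,\infty)}\le\sup_{0\le h\le2/d_0}\|\hat f(\cdot+h)-\hat f\|.
\]
Taking $f=\beta$ and $f=\vartheta$, we see that each term of \eqref{three} is at most $CL/\sqrt M$.
\end{proof}

\begin{lemma}\label{wiener}
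Let $H$ have at most $L$ paths, and let $0\le d\le1/4$. For $J=[d,1/2]$ and for $J=[1/2,1-d]$,
\[
\|H\|_{A(J)}^2\le CL^2(1+L^2d)^{-1/8}\|H\|^2 .
\]
If $d>0$, then also $\|H\|^2_{A([d,1-d])}\le(L/d)\|H\|^2$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the span of the exponentials in $H$. Rescale Lemma \ref{point} to the interval $[-d,1/2-d]$. By the Riesz representation theorem, there is a function $m$ supported on that interval with
\[
f(0)=\int fm\quad(f\in\mathcal E),\qquad \int|m|^2\le CL^2(1+L^2d)^{-1/8}.
\]
The space $\mathcal E$ is translation invariant. Hence, for $\theta\in[d,1/2]$,
\[
H(\theta)=\int(H\one_{[0,1]})(\theta+u)\,m(u)\,du .
\]
The Fourier transform of the right side is a product of two $L^2$ functions. Its $L^1$ norm is at most $\|H\|\,\|m\|_{L^2}$, as required. Reflection gives the other half of the band.

For the last claim, repeat the argument with the inequality $|f(0)|^2\le(L/d)\int_{-d}^d|f|^2$, which holds for every $L$-term exponential sum \cite[Lemma 12.5]{erdelyi}.
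\end{proof}

We next consider a model with $n$ independent frequencies. Let $\mathbf u_1,\dots,\mathbf u_\eta$ be the standard basis of $\C^\eta$. Let $\Phi$ consist of the sequences $(\zeta e^{2\pi ib\ell/(8n)})_{\ell=1}^n$, where $\zeta^4=1$ and $0\le b<8n$ is an integer. Given $k\ge1$, an \emph{atom} is a sequence $\sqrt k\,\phi\,\mathbf u_j$ with $\phi\in\Phi$.

\begin{lemma}\label{finite}
Let $g_1,\dots,g_n$ be independent $\mathcal{CN}(0,\mathbf I_\eta)$ vectors, and put $Q_\ell(v)=|g_\ell^Tv|^2-|v|^2$. Fix $k\ge1$, $K\ge2$, $0<\delta\le1$ and $t\ge0$. With probability at least $1-e^{-t}$, every convex combination $V$ of atoms with $\max_\ell|V(\ell)|\le1$ satisfies
\begin{equation}\label{fin}
\Big|\sum_\ell Q_\ell(V(\ell))\Big|\le C\delta\Big(\sum_\ell|V(\ell)|^2+\frac nK\Big)+\frac C\delta\big(k\log^2K\,\log(2\eta n)+t\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $N=32\eta n$, $R=10/\sqrt\delta$ and $a_*=\lceil\log_4K\rceil$. For $0\le a\le a_*$, put
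\[
\lambda_a=2^{-a},\qquad d_a=\lceil600k\log K\rceil4^a,\qquad h_a=5d_a\log N+t .
\]
Let $\mathcal M_a$ be the set of averages of $d_a$ atoms. It has at most $N^{d_a}$ elements. A choice of $W_a\in\mathcal M_a$ for each $a$ defines a partition $A_0,\dots,A_{a_*}$ of $\{1,\dots,n\}$: assign $\ell$ to the first $a<a_*$ with $|W_a(\ell)|>\lambda_a$, and to $a_*$ if there is none. The set $A_a$ depends only on $W_0,\dots,W_a$, so it has at most $N^{2d_a}$ possible values.

\emph{Step 1: a good event.} For fixed vectors $v_\ell$, the variables $Q_\ell(v_\ell)$ are independent centered exponentials with scales $|v_\ell|^2$. If all $|v_\ell|\le R\lambda_a$, Bernstein's inequality gives, with probability at least $1-2e^{-h_a}$,
\begin{equation}\label{bern}
\Big|\sum_\ell Q_\ell(v_\ell)\Big|\le C\Big(h_a\sum_\ell|v_\ell|^4\Big)^{1/2}+Ch_aR^2\lambda_a^2
\le\frac{C\delta}{\lambda_a^2}\sum_\ell|v_\ell|^4+\frac{C\lambda_a^2h_a}{\delta}.
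\end{equation}
Apply this, for all possible $A_a$, all $U\in\mathcal M_a$ and all $j$, to the three sequences
\[
U(\ell)\one\{\ell\in A_a,\ |U(\ell)|\le R\lambda_a\},\qquad \lambda_a\mathbf u_j\one\{\ell\in A_a\},\qquad \lambda_a\mathbf u_j .
\]
There are at most $N^{4d_a}$ sequences at level $a$. The total failure probability is at most $2e^{-t}\sum_aN^{-d_a}\le e^{-t}$. Fix $(g_\ell)$ for which all these inequalities hold.

\emph{Step 2: averaging.} Write $V$ as the mean of a random atom, which belongs to user $j$ with probability $p_j$. Let all $W_a$ and $U_a$ be independent averages of $d_a$ independent copies of this atom. From now on, probabilities refer only to these draws. Since $Q_\ell$ is a Hermitian form,
\[
\E Q_\ell(U_a(\ell))=\Big(1-\frac1{d_a}\Big)Q_\ell(V(\ell))+\frac k{d_a}\sum_jp_jQ_\ell(\mathbf u_j).
\]
The partition is independent of the $U_a$. So $\Sigma:=\sum_\ell Q_\ell(V(\ell))$ satisfies
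\begin{equation}\label{identity}
\Sigma=\sum_a\frac{d_a}{d_a-1}\,\E\sum_{\ell\in A_a}\Big(Q_\ell(U_a(\ell))-\frac k{d_a}\sum_jp_jQ_\ell(\mathbf u_j)\Big).
\end{equation}

The bounded differences inequality gives $\Pr\big(|U_a(\ell)-V(\ell)|>(1+z)\sqrt{k/d_a}\big)\le e^{-z^2/2}$, and the same holds for $W_a$. With $W_{-1}=V$, it follows that
\[
\xi_{a\ell}:=\frac{|W_{a-1}(\ell)-V(\ell)|+|U_a(\ell)-V(\ell)|}{\lambda_a}
\quad\text{satisfies}\quad
\Pr(\xi_{a\ell}>z)\le K^{-4z^2}\quad(z\ge1/2).
\]
If $a<a_*$ and $\lambda_a\ge2|V(\ell)|$, then $\ell\in A_a$ requires $|W_a(\ell)-V(\ell)|>\lambda_a/2$, which has probability at most $1/K$. Also, $\ell\in A_a$ implies $|W_{a-1}(\ell)|\le2\lambda_a$, and hence $|U_a(\ell)|\le(2+\xi_{a\ell})\lambda_a$. These two facts give
\begin{gather*}
\sum_a\lambda_a^2\Pr(\ell\in A_a)\le4|V(\ell)|^2+3/K,\\
\E\big[|U_a(\ell)|^4\one\{\ell\in A_a\}\big]\le C\lambda_a^4\big(\Pr(\ell\in A_a)+1/K\big).
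\end{gather*}
Moreover, $k/d_a\le\lambda_a^2$ and $\sum_a\lambda_a^2h_a\le C(k\log^2K\log N+t)$. By \eqref{bern}, the terms of \eqref{identity} that involve $\mathbf u_j$, together with the terms $Q_\ell(U_a(\ell))$ for which $|U_a(\ell)|\le R\lambda_a$, are bounded by the right side of \eqref{fin}.

\emph{Step 3: large values.} A remaining term can occur only on the event $\Omega=\{\xi_{a\ell}>R-2\}$. Changing one draw in $U_a$ changes $\xi_{a\ell}$ by at most $1$. Thus, even conditionally on any one such draw, $\Omega$ has probability at most $\Pr(\xi_{a\ell}>R-3)\le\varepsilon^2$, where $\varepsilon=K^{-98/\delta}$.

Write $g_\ell^T(U_a(\ell)-V(\ell))=\sum_rX_r$, with one independent centered term for each draw. The total variance $\nu$ is at most $\sum_jp_j|g_{\ell j}|^2$. The conditional bound gives $\E\sum_r|X_r|^2\one_\Omega\le\varepsilon^2\nu$. The sum $\sum_{r\ne r'}X_r\overline{X_{r'}}$ has second moment at most $2\nu^2$, so its expectation on $\Omega$ is at most $\sqrt2\,\varepsilon\nu$. Together with $|U_a(\ell)|\le1+\xi_{a\ell}$, this yields
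\[
\E\big[|Q_\ell(U_a(\ell))|\one_\Omega\big]\le2\varepsilon|g_\ell^TV(\ell)|^2+C\varepsilon\Big(1+\sum_jp_j|g_{\ell j}|^2\Big).
\]
We have $\sum_\ell|g_\ell^TV(\ell)|^2\le n+|\Sigma|$, and \eqref{bern} gives $\sum_\ell|g_{\ell j}|^2\le Cn+Ch_0/\delta$. Since $4\varepsilon(a_*+1)\le\delta/K\le1/2$, the remaining terms contribute at most $|\Sigma|/2+C\delta n/K+Ch_0$ to \eqref{identity}. Moving $|\Sigma|/2$ to the left completes the proof.
\end{proof}

\begin{lemma}\label{band}
Let the pilots be Gaussian. Fix an interval $J$ with $1/P\le|J|\le1$, and fix $k\ge1$, $K\ge2$ and $0<\delta\le1$. There is a random variable $Y\ge0$ with $\E e^{Y/2}\le2$ such that the following holds. Whenever $\sum_j\|H_j\|_{A(J)}^2\le\kappa$ and $\sum_j\|H_j\|_{A(J)}\le\sqrt{k\kappa}$,
\[
|\Delta_J(\bH)|\le C\delta\Big(\int_J|\bH|^2+\frac{\kappa|J|}K\Big)+\frac{C\kappa}{\delta P}\Big(k\log^2K\,\log(2\eta P|J|)+Y\Big).
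\]
\end{lemma}

\begin{proof}
Take $J$ half-open. For $u\in[0,1)$, let $\theta_1<\dots<\theta_n$ be the points of $(u+\mathbb Z)/P$ in $J$. Then $1\le n\le\min\{P,2P|J|\}$. By orthogonality of the discrete Fourier transform, the vectors $g_\ell=(G_j(\theta_\ell))_j$ are independent $\mathcal{CN}(0,\mathbf I_\eta)$. Let $Y_u$ be the least $t\ge0$ for which \eqref{fin} holds for all the $V$ in Lemma \ref{finite}. Then $\Pr(Y_u>t)\le e^{-t}$. By Jensen's inequality, $Y=\int_0^1Y_u\,du$ satisfies $\E e^{Y/2}\le2$.

A trigonometric polynomial $f$ of degree at most $n$ has $\|f'\|_\infty\le n\|f\|_\infty$. Therefore
\[
\max_{\zeta^4=1,\ b\in\mathbb Z}\operatorname{Re}\big(\zeta f(2\pi b/(8n))\big)\ge\frac{1-\pi/8}{\sqrt2}\|f\|_\infty\ge\frac13\|f\|_\infty .
\]
By convex separation, every sequence $(e^{i(\alpha+\omega\ell)})_{\ell=1}^n$ with $\alpha,\omega\in\R$ lies in $3\operatorname{conv}\Phi$. Hence Lemma \ref{finite} applies to $V(\ell)=\bH(\theta_\ell)/(3\sqrt\kappa)$. Multiply \eqref{fin} by $9\kappa/P$ and integrate over $u$. Each sum over $\ell$, divided by $P$, becomes an integral over $J$.
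\end{proof}

Because of the average over $u$, no bound on the delays enters Lemma \ref{band}. We can now prove the main result.

\begin{theorem}\label{main}
Let $1\le L\le S\le\eta L$ and $0<\delta<1$. If
\begin{equation}\label{length}
P\ge C\delta^{-2}SL\log(2\eta/\delta),
\end{equation}
then Gaussian pilots have the $(S,L,\delta)$-RIP with probability at least $1-\exp(-c\delta^2P/L^2)$.
\end{theorem}

\begin{proof}
Put $k=S/L\in[1,\eta]$ and $n=P/L^2$. Let $m_*=\lceil\log_2L^2\rceil$ and $a=2^{-m_*-1}$. Divide $[0,1/2)$ into $J_0=[0,a)$ and $J_m=[2^{m-1}a,2^ma)$ for $1\le m\le m_*$. Divide the other half of the band symmetrically. As $P\ge4L^2$, we have $1/P\le|J_m|\le2^m/L^2$.

Let $\bH$ be $(S,L)$-sparse with $\|\bH\|=1$. The function $x\mapsto x(1+x^2d)^{-1/8}$ is increasing, so Lemma \ref{wiener} gives
\[
\|H_j\|_{A(J_m)}^2\le CL_jL\,2^{-m/8}\|H_j\|^2 .
\]
By Cauchy--Schwarz, both hypotheses of Lemma \ref{band} hold on $J_m$ with $\kappa=CL^22^{-m/8}$. Take $K=2^{m+1}$ and call the resulting random variable $Y_m$. Then
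\[
|\Delta_{J_m}(\bH)|\le C\delta\int_{J_m}|\bH|^2+C2^{-m/8}\Big(\delta+\frac{(m+1)^3k\log(2\eta n)+Y_m}{\delta n}\Big).
\]
Summing over both halves of the band gives, for all such $\bH$ at once,
\[
|\Delta_{[0,1]}(\bH)|\le C\delta+\frac{C}{\delta n}\big(k\log(2\eta n)+\overline Y\big),
\]
where $\overline Y$ is a fixed convex combination of the random variables attached to the intervals. By convexity, $\E e^{\overline Y/2}\le2$.

Since $k\le\eta$, condition \eqref{length} implies $k\log(2\eta n)\le\delta^2n$. It also gives
\[
\Pr(\overline Y>\delta^2n)\le2e^{-\delta^2n/2}\le e^{-\delta^2n/4}.
\]
Outside this event the distortion is at most $C\delta$. Replacing $\delta$ by $\delta/C$ proves the theorem.
\end{proof}

For $S=2\eta$ and $L=2$, Theorem \ref{main} shows that $P\ge C\eta\log(2\eta)$ symbols guarantee \eqref{recovery} for all gains and all real delays, with probability at least $1-e^{-cP}$. For large $L$, the next result locates the source of the factor $L$ in \eqref{length}.

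\begin{corollary}\label{linear}
Let the pilots be Gaussian and let $0<\delta<1$.
\begin{enumerate}
\item[(a)] Suppose that $P\ge C\delta^{-2}S\log^2(2L)\log(2\eta P)$. With probability at least $1-e^{-c\delta^2P/L}$, the inequality in \eqref{rip} holds for all $(S,L)$-sparse channels in which each user's delays are either integers or at least $2$ apart.
\item[(b)] Suppose that $0<d\le1/4$ and $P\ge C\delta^{-2}d^{-1}S\log^2(L/d)\log(2\eta P)$. With probability at least $1-e^{-c\delta^2dP/L}$, every $(S,L)$-sparse channel satisfies $|\Delta_{[d,1-d]}(\bH)|\le\delta\|\bH\|^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Normalize $\|\bH\|=1$. In (a), $\sum_l|h_{jl}|^2\le2\|H_j\|^2$. This follows from Parseval's identity for integer delays, and otherwise from the bound $\|H_j\|^2\ge(1-1/g)\sum_l|h_{jl}|^2$ for delays at least $g$ apart \cite{mv}. Thus $\|H_j\|^2_{A([0,1])}\le2L_j\|H_j\|^2$. Apply Lemma \ref{band} with $k=S/L$ and $\kappa=K=2L$. In (b), use the last claim of Lemma \ref{wiener} and take $\kappa=K=L/d$. In both cases the distortion is at most $C\delta$ unless $Y>\delta^2P/\kappa$, and we conclude as before.
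\end{proof}

The upper bounds also cover other common pulses. On a band of length $W\le1$, the proof of Theorem \ref{main} applies with $WP$ in place of $P$, because dilation multiplies $|J_m|$ by $W$ and $\kappa$ by $1/W$. A raised-cosine or root-raised-cosine spectrum is an exponential sum with at most three terms on each of at most three such bands. Absorbing it into $H_j$ at most triples the number of paths. So Theorem \ref{main} holds for these pulses in the pulse-weighted energy, with constants that depend on the roll-off.

The rectangular pulse of \cite{wtn} is not band-limited and behaves differently. At each sampling phase it turns real delays into integer delays. Integrating Corollary \ref{linear}(a) over the phase gives the nearly linear bound for that pulse and all real delays.

\section{Converse Results}\label{lower}

We now show that, for the sinc pulse, the dependence of Theorem \ref{main} on each parameter is optimal.

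\begin{theorem}\label{converse}
Let $\eta\ge2$, $2\le L\le S\le\eta L$ and $0<\delta\le1/2$.
\begin{enumerate}
\item[(a)] If any pilots of length $P$ have the $(S,L,\delta)$-RIP, then $P\ge cSL\log\eta$.
\item[(b)] If $P\ge L^2$, Gaussian pilots fail to have this property with probability at least $c\exp(-C\delta^2P/L^2)$.
\item[(c)] If Gaussian pilots have this property with probability at least $1/2$, then $P\ge c\delta^{-2}SL\log(2\eta/\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $k=\lfloor S/L\rfloor$, $r=\lfloor(L+2)/4\rfloor$ and $n=P/r^2$. Then $r\ge cL$, $kr^2\ge cSL$ and $r\le2r-1\le L/2$.

If $p$ is a polynomial of degree less than $a$, then $pe_\tau$ is a uniform limit on $[0,1]$ of $a$-path responses. To see this, replace $\theta$ in $p$ by $(1-e_\epsilon(\theta))/(2\pi i\epsilon)$ and let $\epsilon\to0$. We may therefore count $pe_\tau$ as $a$ paths in \eqref{rip}. We use the Fej\'er polynomials
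\[
q_a(\sin^2\alpha)=\Big(\frac{\sin a\alpha}{a\sin\alpha}\Big)^2 .
\]
The degree of $q_a$ is $a-1$, and on $[0,1]$,
\begin{equation}\label{needle}
0\le q_a(\theta)\le\min\{1,(a^2\theta)^{-1}\},\qquad q_a(\theta)\ge4/\pi^2\quad\text{if }\theta\le a^{-2}.
\end{equation}
We also use the fact that the functions $e_{tr^2}$, $t\in\mathbb Z$, are orthogonal on $[0,r^{-2}]$.

\emph{Part (a).} Let $m\in\{1,k\}$. Call an array $x\in\C^{\eta\times m}$ admissible if it has at most two nonzero entries in each row and at most $2k$ in all. Define
\[
X_j=\sum_{t=0}^{m-1}x_{jt}e_{tr^2},\qquad F=\sum_jG_jX_j,\qquad f(y)=F(y/r^2).
\]
Let $x$ be admissible with $|x|=1$. The RIP applies to $(pX_j)_j$ whenever $\deg p<r$. Use its upper bound with $p(\theta)=q_a(\theta)$ and $p(\theta)=q_a(1-\theta)$, for $1\le a\le r$. Since $F$ has period $1$, \eqref{needle} gives $\int_{|\theta|\le a^{-2}}|F|^2\le Ca^{-2}$. Consequently,
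\begin{equation}\label{growth}
\int_{-R}^R|f|^2\le CR\qquad\text{for all }R\ge1 .
\end{equation}
The lower RIP bound with $p=q_r$ gives $\int_0^\infty|f|^2\min\{1,y^{-2}\}\,dy\ge c$. By \eqref{growth}, the part with $y>A$ is at most $C/A$. Thus $\int_0^A|f|^2\ge c$ for an absolute constant $A\ge1$.

The frequencies of $f$ lie in $[-\nu,0]$, where $\nu=n+m-1$. Fix a Schwartz function $\psi$ with $\int\psi(y)e^{-2\pi i\xi y}dy=2\pi i\xi$ for $|\xi|\le1$. Then $f'=f*\nu^2\psi(\nu\,\cdot)$. By Cauchy--Schwarz,
\[
|f'|^2\le C\nu^2\,|f|^2*\varphi,\qquad \varphi(y)=\nu(1+\nu|y|)^{-2}.
\]
The function $\one_{[-A,A]}*\varphi$ is at most $2$, has integral $4A$, and has centered intervals as its superlevel sets. Integrating \eqref{growth} over these sets gives $\int_0^A|f'|^2\le C\nu^2$.

Let $\Pi$ be the orthogonal projection onto step functions on $N=\lceil C_1\nu\rceil$ equal cells of $[0,A]$. Poincar\'e's inequality gives $\|f-\Pi f\|_{L^2(0,A)}\le C/C_1$. For a large absolute constant $C_1$, the map $x\mapsto\Pi f$ is therefore a linear map into an $N$-dimensional space with
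\begin{equation}\label{embed}
c|x|\le\|\Pi f\|_{L^2(0,A)}\le C|x|\qquad\text{for all admissible }x .
\end{equation}

Take $m=1$. Every $x$ supported on the first two users is admissible, so $N\ge2$ and $n\ge c$. Since $k\le\eta$, this proves (a) when $\eta$ is bounded by any absolute constant.

For large $\eta$, take $m=k$ and form $k$ disjoint groups of $\lfloor\eta/k\rfloor$ users. Consider the zero-one arrays with exactly one nonzero entry in each group and none elsewhere. Each group offers $M=k\lfloor\eta/k\rfloor\ge\eta/2$ choices. A greedy selection gives at least $M^k/(2^kM^{k/2})\ge(\eta/8)^{k/2}$ arrays that differ pairwise in more than $k/2$ groups. These arrays and their differences are admissible. By \eqref{embed} and comparison of volumes, $(\eta/8)^{k/2}\le C^{N}$. Hence $n+k\ge ck\log(\eta/8)$, which proves (a).

\emph{Part (b).} Put $w=q_r^2/\int_0^1q_r^2$ and $\hat w(t)=\int_0^1we_t$. By \eqref{needle}, $w\le Cr^2\min\{1,(r^2\theta)^{-2}\}$. It follows that $|\hat w(t)|\ge1/2$ for $|t|\le cr^2$.

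The variable $X=\int_0^1|G_1|^2w$ is a Hermitian form in standard complex Gaussians. It has the law of $\sum_b\lambda_bE_b$, where the $E_b$ are independent unit exponentials and
\[
\sigma^2:=\sum_b\lambda_b^2=P^{-2}\sum_{0\le t,t'<P}|\hat w(t-t')|^2\ge c\min\{1,1/n\}.
\]
Let $X'$ be an independent copy of $X$. Comparing characteristic functions shows that $X-X'$ has the law of $Z(2\sum_b\lambda_b^2E_b)^{1/2}$, where $Z$ is an independent real standard Gaussian.

Let $\pi_0$ be the probability of the RIP. The RIP forces $|X-1|\le\delta$. By the Paley--Zygmund inequality, $\sum_b\lambda_b^2E_b\ge\sigma^2/2$ with probability at least $1/8$. Hence
\[
2(1-\pi_0)\ge\Pr(|X-X'|>2\delta)\ge ce^{-C\delta^2/\sigma^2},
\]
which proves (b). For every $P$, the same representation and Jensen's inequality also give
\begin{equation}\label{anti}
\pi_0^2\le\Pr(|X-X'|\le2\delta)\le C\delta\,\E\Big(\sum_b\lambda_b^2E_b\Big)^{-1/2}\le C\delta/\sigma .
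\end{equation}

\emph{Part (c).} By (a), we may assume that $\delta$ is below a small absolute constant. Then \eqref{anti} gives $n\ge c\delta^{-2}$, so $n$ exceeds any required absolute constant. Put $m=\lfloor\sqrt n\rfloor$, $T=mr^2$ and $\mathcal D=\{0,r^2,\dots,(m-1)r^2\}$. For $j\ge2$ and $\tau\in\mathcal D$, define
\[
Z_j(\tau)=\int_0^1G_j\overline{G_1}\,we_\tau=\sum_{t=0}^{P-1}s_t^{(j)}v_{t+\tau},
\qquad
v_t=\sum_{t'=0}^{P-1}\overline{s^{(1)}_{t'}}\,\hat w(t-t').
\]

We have $\sum_t|\hat w(t)|^2=\int_0^1w^2\le Cr^2$. The function $\sin(r\alpha)/(r\sin\alpha)$ has derivative at most $r$ in modulus, and is bounded by $\min\{1,C/(r\alpha)\}$ on $[0,\pi/2]$. Its fourth power thus has total variation at most $C$ there. Integration by parts gives $|\hat w(t)|\le Cr^2/|t|$. Put $\Gamma=\sum_{t\notin[T,P)}|v_t|^2$. Treating separately the $3T$ indices $t'\notin[2T,P-T)$, we obtain
\[
\E\Gamma\le\frac{3T}P\sum_t|\hat w(t)|^2+\sum_{|t|>T}|\hat w(t)|^2\le\frac{Cr^2}{\sqrt n}.
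\]
By Markov's inequality, we can fix the first pilot so that $\Gamma\le4\E\Gamma$ and the RIP has conditional probability at least $1/4$. We work under this conditioning.

For distinct $\tau,\tau'\in\mathcal D$, the response $w(e_\tau-e_{\tau'})$ counts as $2(2r-1)\le L$ paths. Parseval's identity, the RIP for user $1$, and \eqref{needle} give
\[
P\,\E|Z_j(\tau)-Z_j(\tau')|^2\ge\int_0^1|G_1|^2w^2|e_\tau-e_{\tau'}|^2-4\Gamma\ge cr^2 .
\]
In the same way, $P\,\E|Z_j(\tau)|^2\ge cr^2$. Variables that belong to different users are independent. Thus any two of the circular Gaussian variables $Z_j(\tau)$ are at distance at least $c/\sqrt n$ in $L^2$.

Put $k'=\min\{k,\eta-1\}\ge k/2$. From the users $2,\dots,\eta$, form $k'$ disjoint groups of size $\lfloor(\eta-1)/k'\rfloor$. Each group has $M\ge\max\{2,m\eta/(4k)\}$ variables. Set
\[
\mathcal N^2=\sum_{\text{groups}}\ \max_{j\in\text{group},\ \tau\in\mathcal D}|Z_j(\tau)|^2 .
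\]
Sudakov's inequality \cite{lt} says that $M$ centered, jointly Gaussian real variables at mutual $L^2$ distance at least $\epsilon$ have expected maximum at least $c\epsilon\sqrt{\log M}$. Applied to the real parts, it gives $\E\mathcal N\ge c\sqrt{k\log M/n}$.

On the other hand, the RIP implies $\mathcal N\le\delta$. Indeed, give user $1$ the response $q_r/\|q_r\|$, and give the maximizing user in each group the response $q_re_\tau/\|q_r\|$ with its maximizing delay. These channels are orthonormal and use $(k'+1)r\le S$ paths together. The Gram matrix of their received signals is therefore within $\delta$ of the identity. The off-diagonal part of its first column has norm $\mathcal N$.

So $\Pr(\mathcal N\le\delta)\ge1/4$. Now $\mathcal N$ is a seminorm of a standard Gaussian vector. If $\Lambda$ is its Lipschitz constant, it dominates $\Lambda|Z|$ for some standard Gaussian $Z$. Hence $\Lambda\le C\delta$, and Gaussian concentration gives $\E\mathcal N\le\delta+C\Lambda\le C\delta$. We conclude that
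\[
\delta^2n\ge ck\log M .
\]
Since $M\ge2$, this first gives $n\ge ck/\delta^2$. Then $M\ge c\eta/(\delta\sqrt k)\ge c\sqrt\eta/\delta$, which is at least $(2\eta/\delta)^{1/2}$ for small $\delta$. Substituting this bound proves (c).
\end{proof}

\section{Conclusion}\label{conclusion}

We extended the restricted isometry theorem of \cite{wtn} from integer delays to all real delays. For the sinc pulse, with $\eta,L\ge2$ and $\delta\le1/2$, Gaussian pilots need length of order exactly $\delta^{-2}SL\log(2\eta/\delta)$, and at fixed distortion no other pilots do better. With one path per user, stable delay identification takes $O(\eta\log\eta)$ symbols, against the $O(\eta^2\log\eta)$ that \cite{wtn} gives on the grid. When one user may hold all $S$ paths, quadratic growth in $S$ is unavoidable off the grid.

Some questions remain. The bound \eqref{recovery} applies to every estimate that fits the data, but we have not given an efficient algorithm for finding one. We have also treated a single RE. An SCMA user has the same delay on several REs, and a joint analysis may allow shorter pilots on each of them.

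\end{document}
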